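# A Confidence Threshold, Tight up to a Constant Factor, for Oblivious Transfer from Differentially Private Inner Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties holding $x,y\in\{-1,1\}^n$ wish to estimate $\langle x,y\rangle$ by an efficient protocol that is $(\varepsilon,\delta)$-computationally differentially private against non-uniform distinguishers. Haitner, Mazor, Silbak, Tsfadia and Yan [CRYPTO '25] showed that for $\delta\le 1/(3n)$, additive error $O_\varepsilon(n^{1/6})$ with probability $0.999$ implies oblivious transfer.

We determine the success probability at which oblivious transfer becomes necessary, up to a universal constant factor, for all $n,\varepsilon,\delta$ and every error bound $\ell\ge0$. Let
$$\gamma^*=\delta+(\ell+1)\Big(\frac{e^\varepsilon-1+\sqrt\delta}{\sqrt n}+\frac1n\Big).$$
If on every input one party obtains error at most $\ell$ with probability $C\gamma^*$, then oblivious transfer exists. Probability $c\min\{1,\gamma^*\}$ is attainable with no assumptions. When accuracy is required only on uniform inputs, the threshold is $\delta+e^\varepsilon(\ell+1)/\sqrt n$.

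For example, for constant $\varepsilon$ and $\delta\le1/\sqrt n$, a protocol that outputs the exact inner product with probability a large constant times $1/\sqrt n$ already implies oblivious transfer.

**Keywords:** differential privacy; inner product; oblivious transfer

## 1 Introduction

Differential privacy [DMNS06] limits what a computation reveals about any one record. When two parties share the data, it is required of each party's whole view.

**Definition 1.1 (informal).** A two-party protocol is $(\varepsilon,\delta)$-*differentially private* (DP) if
$$\Pr[\mathsf D(V)=1]\le e^\varepsilon\Pr[\mathsf D(V')=1]+\delta$$
for every distinguisher $\mathsf D$, whenever $V,V'$ are one party's views in two honest executions that differ in one entry of the other party's input. It is *computationally* differentially private (CDP) if this holds for polynomial-size $\mathsf D$ [BNO08, MPRV09].

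The inner product over $\{-1,1\}^n$ is the standard example separating these notions. For constant $\varepsilon$ and small $\delta$, DP protocols need error about $\sqrt n$ [MMP+10, HMST22]. With oblivious transfer (OT), the parties can emulate a trusted curator and obtain a CDP protocol with constant error.

We call the probability of having error at most $\ell$ the protocol's *confidence*. Two results show that cryptography is needed to beat the DP bound. Haitner, Mazor, Silbak and Tsfadia [HMST22] derive key agreement even from low confidence. Haitner, Mazor, Silbak, Tsfadia and Yan [HMSTY25] derive OT, but need error $O_\varepsilon(n^{1/6})$ and confidence $0.999$. They point out both restrictions. Both results also require $\delta=O(1/n)$.

**Question 1.2.** For given $n,\varepsilon,\delta,\ell$, at what confidence does a CDP inner-product protocol start to imply OT?

### 1.1 Our Result

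We answer the question up to a universal constant factor. Define
$$\gamma^*_{\rm unif}=\delta+\frac{e^\varepsilon(\ell+1)}{\sqrt n},\qquad \gamma^*=\delta+(\ell+1)\Big(\frac{e^\varepsilon-1+\sqrt\delta}{\sqrt n}+\frac1n\Big).$$

**Theorem 1.3 (main result, informal).** There are universal constants $C,c>0$ with the following property. An efficient $(\varepsilon,\delta)$-CDP protocol in which one party estimates the inner product within error $\ell$ implies OT if either

1. its confidence on uniform inputs is at least $C\gamma^*_{\rm unif}$, or
2. its confidence on every input is at least $C\gamma^*$.

Conversely, $(\varepsilon,\delta)$-DP protocols attain confidence $c\min\{1,\gamma^*_{\rm unif}\}$ on uniform inputs and $c\min\{1,\gamma^*\}$ on every input.

The OT is secure for all large security parameters, and it uses the given protocol as a black box. Three special cases show the range of the theorem. Here $c'>0$ is a small universal constant.

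- **Low confidence.** For constant $\varepsilon$ and $\delta\le1/\sqrt n$, an exact answer with probability a large constant times $1/\sqrt n$ implies OT.
- **Large $\delta$.** The parameter $\delta$ may be a small constant fraction of the confidence. At constant confidence it may be a constant.
- **Optimal error for small and large $\varepsilon$.** For $\varepsilon\ge1/\sqrt n$ and $\delta\le c'\min\{1,\varepsilon^2\}$, confidence $1/2$ on every input implies OT whenever $\ell+1\le c'\sqrt n/(e^\varepsilon-1)$.

The proof also gives an unconditional bound, and it extends beyond the inner product.

**Corollary 1.4.** The best confidence of an $(\varepsilon,\delta)$-DP protocol, efficient or not, is $\Theta(\min\{1,\gamma^*_{\rm unif}\})$ on uniform inputs and $\Theta(\min\{1,\gamma^*\})$ in the worst case. If OT does not exist, no efficient CDP protocol exceeds these bounds by a large universal constant factor for all large security parameters.

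**Corollary 1.5.** Let $g(u,v)$ be a fixed rational-valued function on a finite product domain that is not of the form $g_1(u)+g_2(v)$. There is a constant $C_g$ such that the following implies OT: an efficient $(\varepsilon,\delta)$-CDP protocol that, on every input, estimates $\sum_{i=1}^n g(u_i,v_i)$ within $\ell$ with probability $C_g\gamma^*_{\rm unif}$.

**Comparison with [HMST22] and [HMSTY25].** For uniform inputs, with $C$ denoting a universal constant, the results compare as follows.

| | Implies | Error $\ell$ | Confidence $\gamma$ | Largest $\delta$ |
|---|---|---|---|---|
| [HMST22] | key agreement | $\ge\log n$ | $Ce^{C\varepsilon}\ell/\sqrt n$ | $1/n^2$ |
| [HMSTY25] | OT | $\le n^{1/6}/(Ce^{C\varepsilon})$ | $0.999$ | $1/(3n)$ |
| This paper | OT | any | $Ce^{\varepsilon}(\ell+1)/\sqrt n$ | $\gamma/C$ |

The earlier results have two features that we do not claim. The theorem of [HMST22] applies even when privacy holds only against an external observer, where key agreement is also sufficient. The reduction of [HMSTY25] also handles privacy against uniform distinguishers, while ours is stated for the usual non-uniform definition.

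### 1.2 Open Questions

Our constant $C$ is very large. Does every noticeable improvement over the best DP confidence imply OT? Also, is there a comparable threshold for functions that are not sums over the records?

### 1.3 Paper Organization

Section 2 outlines the proof, Section 3 discusses related work, and Section 4 fixes definitions. Section 5 states the formal theorems and derives them from two lemmas, which are proved in Section 6 and Appendix A. Appendix B contains the remaining proofs.

## 2 Proof Overview

Let $\Delta$ be the error of the given protocol on uniform inputs.

**Noise that neither party knows.** After running the protocol, the parties publish unbiased noisy copies $\hat x,\hat y$ of their inputs, flipping each bit with a small probability $p$. They can then locally compute numbers $o_A,o_B$ with
$$o_A+o_B=\Delta+N,\qquad N=\langle\hat x-x,\hat y-y\rangle .$$
The term $N$ has standard deviation $s\approx4p\sqrt n$, and comes mostly from positions that both parties flipped. When $p\ll e^{-\varepsilon}$, privacy prevents either party from locating the other's flips. We deduce that, for smooth tests run by either party, $N$ behaves like a fresh Gaussian.

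**Low confidence is enough.** Using a public random phase, the parties round $o_A$ and $o_B$ to bits at a frequency $t$. Put $\beta=e^{-t^2s^2/2}$. Each party sees the other's bit with bias at most about $\beta$, and the two bits have correlation about $\beta\cdot\mathbb E\cos(t\Delta)$.

Haitner, Mazor, Shaltiel and Silbak [HMSS19] showed that OT follows once the correlation is much larger than the *square* of such a bias. Our correlation is linear in $\beta$. So even a small value of $\mathbb E\cos(t\Delta)$ suffices, provided we increase $s$ until $\beta$ is smaller still.

**Filtering.** This argument alone does not tolerate large $\delta$. Amplification combines many executions, and a $\delta$ fraction of them may leak everything. The parties therefore run a noisy public test that keeps mainly the executions with $|\Delta|\lesssim R$.

We show that confidence above the threshold forces $\Delta$ to correlate with a cosine inside some window of width $R$. The window can be chosen so that every error term is smaller than a high power of this correlation.

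**Small $\varepsilon$.** For worst-case inputs the window may be wider than $\sqrt n$, which is too wide for this construction. In that case we repeat the protocol on the same inputs and average a statistic derived from the window. The resulting protocol has error much smaller than the square root of its input length, and a small but possibly constant $\delta$. The uniform-input theorem then applies to it.

## 3 Related Works

**Two-party CDP.** Converting an inner-product estimate into approximate additive shares is an idea of [HMST22]. Injecting noise into the revealed inputs, and aiming for a weak erasure channel, are ideas of [HMSTY25]. In their protocol one party adds noise half of the time and must conceal that choice, which leads to the $n^{1/6}$ bound. Here both parties always add noise.

For XOR, [HMSS19] give an OT threshold that is tight up to a constant. Alabi and Khabiboulline [AK26] bypass the classical DP lower bounds using quantum communication in a restricted adversarial model. All protocols in this paper are classical.

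**Amplification.** Section 6.4 is not new in substance. It combines the amplification of [HMSS19], which builds on advantage distillation [Mau93], with the Crépeau–Kilian conversion of noise into erasures [CK88]. We include a proof because the computational theorem of [HMSS19] assumes a simulation-based notion of leakage. Lemma 4.2 is a computational form of advanced composition [DRV10].

**Analytic tools.** Gap-Hamming lower bounds [CR11, Vid11] rest on the near-Gaussian behavior of projections of high-entropy vectors, and Lemma 6.3 is a computational statement in that spirit. Its coordinate-by-coordinate estimation of Fourier coefficients recalls Goldreich–Levin [GL89]. The smooth random offset in Section 5.2 follows the usual proof of the van Trees inequality. Appendix A uses a standard difference-of-Gaussians decomposition.

## 4 Preliminaries

### 4.1 Conventions

The security parameter is $\kappa$. The quantities $n\le\mathrm{poly}(\kappa)$ and $\varepsilon,\delta,\ell,\gamma\ge0$ are polynomial-time computable functions of $\kappa$, and hypotheses are assumed for all large $\kappa$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $\mathrm i=\sqrt{-1}$ and
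$$w_R(u)=e^{-u^2/(2R^2)}.$$
Public randomness is sampled by one party and sent to the other.

A *test* is a randomized circuit of size $\mathrm{poly}(\kappa)$ with bounded output. A statement about all tests means the following: for each polynomial size bound and all large $\kappa$, it holds simultaneously for all tests of that size and all admissible inputs and parameters. Each of our reductions increases the size by a fixed polynomial.

We describe algorithms using real numbers and Gaussian samples. They are implemented with polynomially many bits, which changes probabilities and expectations of tests by at most $2^{-n}$. We always arrange that $\delta\ge1/n$, so these errors are absorbed in the $O(\delta)$ terms.

### 4.2 Two-Party Differential Privacy

**Definition 4.1.** Distributions $P_0,P_1$ are $(\varepsilon,\delta)$-*close* if $\mathbb E\,\mathsf D(P_j)\le e^\varepsilon\,\mathbb E\,\mathsf D(P_{1-j})+\delta$ for both $j$ and every $[0,1]$-valued test $\mathsf D$. A protocol between Alice and Bob is $(\varepsilon,\delta)$-CDP if changing one entry of one party's input leaves the other party's view of an honest execution $(\varepsilon,\delta)$-close. A view includes the party's input, coins and output.

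**Lemma 4.2 (proved in Appendix B).** Let $P_0,P_1$ be efficiently samplable and $(\varepsilon,\delta)$-close, with $\varepsilon\le1$ and $\delta\ge1/\mathrm{poly}(\kappa)$. For $k\le\mathrm{poly}(\kappa)$, the products $P_0^k,P_1^k$ are $(0,O(\varepsilon\sqrt k+k\delta))$-close.

### 4.3 Weak Erasure Channels and Oblivious Transfer

**Definition 4.3.** Consider a no-input protocol in which Alice outputs a bit and Bob outputs a bit or $\bot$. It is a $(\zeta_1,\zeta_2,\zeta_3)$-*weak erasure channel* (WEC) if Bob outputs $\bot$ with probability exactly $1/2$ and:

- given that Bob outputs a bit, it differs from Alice's with probability at most $\zeta_1$;
- Alice's view given that Bob outputs $\bot$ is $(0,\zeta_2)$-close to her view given that he does not;
- given that Bob outputs $\bot$, no test predicts Alice's bit from his view with probability above $(1+\zeta_3)/2$.

A $\zeta$-WEC is a $(\zeta,\zeta,\zeta)$-WEC.

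Changing a WEC by statistical distance $\xi$, while keeping the erasure probability $1/2$, increases each parameter by at most $4\xi$.

**Theorem 4.4 ([Wul07, Wul09], as stated in [HMSTY25, Section 4]).** An efficient $(\zeta_1,\zeta_2,\zeta_3)$-WEC with $44(\zeta_1+\zeta_2)\le1-\zeta_3$ yields, by black-box use, a semi-honest computationally secure OT. If its secrecy holds against unbounded tests, the OT is statistically secure.

In particular, a $0.01$-WEC suffices.

## 5 Oblivious Transfer from CDP Inner Product

### 5.1 Uniform Inputs

In our first theorem the estimate may even be additively shared between the parties.

**Theorem 5.1.** There is a constant $C_1$ such that the following holds. Let $\Psi$ be a polynomial-time $(\varepsilon,\delta)$-CDP protocol with local outputs $z_A,z_B$. Let $\Delta=z_A+z_B-\langle x,y\rangle$ for independent uniform $x,y\in\{-1,1\}^n$. If
$$\Pr[|\Delta|\le\ell]\ge\gamma\ge C_1\gamma^*_{\rm unif},$$
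then $\Psi$ yields an efficient $0.003$-WEC, and hence semi-honest computationally secure OT.

The proof goes through the following notion.

**Definition 5.2.** A real random variable $\Delta$ *oscillates* with positive parameters $(Q,R,t,M)$ if $Q\le tR\le Q^4$ and
$$\Pr[|\Delta|\le uR]\le uM\quad\text{for all }u\ge1,\tag{1}$$
$$\mathbb E[w_R(\Delta)\cos(t\Delta)]\ge M/Q^5.\tag{2}$$

Summing (1) over dyadic ranges of $|\Delta|$ gives, for $|j|\le R$ and $u\ge1$,
$$\mathbb E\,w_{2R}(j+\Delta)=O(M),\qquad \mathbb E\big[(R/\Delta)^2\,1_{|\Delta|>uR}\big]=O(M/u).\tag{3}$$

**Lemma 5.3 (proved in Appendix A).** For all $K\ge10$ and $Q_0$ there is $C_0$ such that the following holds. If $\Pr[|\Delta|\le\ell]\ge\gamma>0$, then $\Delta$ oscillates with parameters satisfying
$$Q\ge Q_0,\qquad R\ge Q^K,\qquad M\ge\frac{Q^K\gamma}{C_0},\qquad \max\Big\{R,\frac R{\sqrt M}\Big\}\le\frac{C_0(\ell+1)}{Q^K\gamma}.$$
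Such parameters can be found efficiently from $\mathrm{poly}(1/\gamma)$ samples of $\Delta$, except with probability $10^{-5}$.

**Lemma 5.4 (proved in Section 6).** There are a constant $Q_0$ and a polynomial-time oracle-aided protocol with the following property. Let $\Psi$ be a polynomial-time $(\varepsilon,\delta)$-CDP protocol with $\delta\ge1/n$. Suppose its error $\Delta$ on uniform inputs oscillates with parameters satisfying
$$Q\ge Q_0,\qquad Q^{200}\le R\le Q^{-200}e^{-\varepsilon}\sqrt n,\qquad M\ge Q^{200}\delta.\tag{4}$$
Then the protocol, given these parameters and access to $\Psi$, is a $0.002$-WEC. Its erasure probability is $1/2$ even when it is given invalid parameters.

*Proof of Theorem 5.1.* Replace $\delta$ by $\delta+1/n$, which at most doubles $\gamma^*_{\rm unif}$. Alice samples $\Delta$ by simulating both sides of $\Psi$. She applies Lemma 5.3 with $K=200$ and the $Q_0$ of Lemma 5.4, and sends the parameters to Bob. This is efficient because $1/\gamma\le\sqrt n$.

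If $C_1\ge2C_0$, the bounds of Lemma 5.3 imply (4). The parties then run the protocol of Lemma 5.4. Alice's sampling coins are independent of that run, so they can be hardwired into any test. Allowing for the failure probability $10^{-5}$, we get a $0.003$-WEC, and Theorem 4.4 applies. ∎

### 5.2 Worst-Case Inputs

**Theorem 5.5.** There is a constant $C_2$ such that the following holds. Let $\Psi$ be a polynomial-time $(\varepsilon,\delta)$-CDP protocol in which Bob outputs $z$. Suppose that for all $x,y\in\{-1,1\}^n$,
$$\Pr[|z-\langle x,y\rangle|\le\ell]\ge\gamma\ge C_2\gamma^*.$$
Then $\Psi$ yields an efficient $0.01$-WEC, and hence semi-honest computationally secure OT.

*Proof.* The case distinctions below are made separately for each $\kappa$. If $\varepsilon\ge1$, then $\gamma^*_{\rm unif}\le2\gamma^*$ and the construction of Theorem 5.1 applies.

Assume $\varepsilon<1$. Replace $\delta$ by $\delta+3/n$, and put $\bar\varepsilon=\varepsilon+\sqrt\delta\ge n^{-1/2}$. The hypothesis gives
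$$\gamma\ge\Omega(C_2)\cdot\big(\delta+(\ell+1)\bar\varepsilon/\sqrt n\big).$$

**Padding.** Let $n'=\lfloor n/2\rfloor$ and $n''=n-n'$. Define a protocol $\Psi'$ for inputs of length $n'$ as follows.

1. Publicly sample $I\in\{0,\dots,n''\}$ with probability $\pi(i)\propto\min\{i,n''-i\}^2$.
2. Append $n''$ public coordinates, on exactly $I$ of which the two inputs agree.
3. Apply the same public random permutation and sign changes to both inputs, and run $\Psi$.
4. Bob subtracts $2I-n''$ from his output.

The protocol $\Psi'$ is $(\varepsilon,\delta)$-CDP and has confidence at least $\gamma$. By step 3, the law of the error given the padded inputs depends only on their inner product.

Let $\Delta$ be the error of $\Psi'$ on uniform inputs. Apply Lemma 5.3 with $K=500$ and a sufficiently large constant $Q_0$. For $C_2$ large in terms of $C_0$, we obtain an oscillation with
$$R\ge Q^{500},\qquad M\ge Q^{500}\delta,\qquad \max\{R,R/\sqrt M\}\le Q^{-500}\sqrt n/\bar\varepsilon.\tag{5}$$
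If $R\le Q^{-201}\sqrt n$, then Lemma 5.4 applies to $\Psi'$ and we are done. Otherwise (5) gives $\bar\varepsilon\le Q^{-299}$, and therefore $n\ge Q^{598}$.

**Repetition.** Let
$$m=\lceil n/Q^{422}\rceil,\qquad k=\lfloor(Q\bar\varepsilon)^{-2}\rfloor.$$
Then $Q^2\le m\le n'$, $1\le k\le n$ and $\sqrt m=O(R/Q^{10})$.

Define a protocol $\Gamma$ for inputs of length $m$. It runs $\Psi'$ a total of $k$ times on these inputs. Each time it extends them by fresh public uniform coordinates, whose contribution Bob subtracts. By Lemma 4.2, $\Gamma$ is $(0,O(1/Q))$-CDP.

If the inputs have inner product $j$, Bob obtains $k$ independent samples of $j+\Delta_j$, where the law of $\Delta_j$ depends only on $j$. The law of $\Delta$ is the mixture of the laws of $\Delta_{j'}$, with $j'$ a sum of $m$ uniform signs.

Let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance. Consecutive values of $\sqrt\pi$ differ by $O(n^{-3/2})$, so $H(I,I+1)=O(1/n)$. The variable $\Delta_j$ is a fixed randomized function of $j+2I$. The triangle and data-processing inequalities therefore give $H(\Delta_j,\Delta_{j'})=O(|j-j'|/n)$. By convexity of $H^2$,
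$$H(\Delta_j,\Delta)=O(\sqrt m/n)\qquad\text{for }|j|\le10\sqrt m.\tag{6}$$

**The estimator.** Define
$$\phi(u)=\frac1R\int_{-\infty}^u w_R(v)\big(\cos(tv)-e^{-t^2R^2/2}\big)\,dv,\qquad f(j)=\mathbb E\,\phi(j+\Delta).$$
The integrand is even and has total integral zero. Hence $|\phi(u)|\le\frac2R\int_{|u|}^\infty w_R=O(w_R(u))$. Also $|\phi''(u)|=O(Q^4/R^2)\,w_{2R}(u)$. By (2), (3) and $tR\ge Q$,
$$f'(0)\ge\frac M{2RQ^5},\qquad |f''(j)|=O\Big(\frac{Q^4M}{R^2}\Big)\quad\text{for }|j|\le R.$$
Bob averages $\phi$ over his $k$ samples to get $Y$, and outputs $\hat\jmath=(Y-f(0))/f'(0)$.

Fix $|j|\le10\sqrt m$. By (3), $\mathbb E\,\phi(j+\Delta)^2=O(M)$. Since $\phi$ is bounded and the square of (6) is $O(1/n)=O(M)$, we also have $\mathbb E\,\phi(j+\Delta_j)^2=O(M)$. Thus $Y$ has variance $O(M/k)$. Cauchy–Schwarz and (6) give $|\mathbb EY-f(j)|=O(\sqrt{mM}/n)$. Adding the Taylor remainder of $f$,
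$$\begin{aligned}\mathbb E|\hat\jmath-j|&\le\frac{2RQ^5}M\cdot O\Big(\frac{Q^4Mm}{R^2}+\frac{\sqrt{mM}}n+\sqrt{\frac Mk}\Big)\\&=O\Big(\frac{Q^9m}R+\frac{Q^5R}{\sqrt M}\Big(\frac{\sqrt m}n+Q\bar\varepsilon\Big)\Big)=O\Big(\frac{\sqrt m}Q\Big).\end{aligned}$$
The last step uses $\sqrt m=O(R/Q^{10})$, inequality (5), $\bar\varepsilon\ge n^{-1/2}$ and $\sqrt n\le Q^{211}\sqrt m$.

Since $f'(0)\ge1/\mathrm{poly}(n)$, Bob can estimate $f(0)$ and $f'(0)$ beforehand by simulation. Except with probability $0.01$, using the estimates changes $\hat\jmath$ by at most $1$.

On uniform inputs, $|j|\le10\sqrt m$ with probability at least $0.99$. By Markov's inequality, $\Gamma$ has error $O(\sqrt m/Q)$ with probability at least $1/2$. Its threshold $\gamma^*_{\rm unif}$ is $O(1/Q)$. For large $Q_0$, the construction of Theorem 5.1 therefore turns $\Gamma$ into a $0.003$-WEC. Allowing for the failure probability in Lemma 5.3 completes the proof. ∎

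### 5.3 Tightness and Corollaries

**Proposition 5.6 (proved in Appendix B).** There are efficient $(\varepsilon,\delta)$-DP protocols with error $\ell$ and confidence $\Omega(\min\{1,\gamma^*\})$ on every input, and with confidence $\Omega(\min\{1,\gamma^*_{\rm unif}\})$ on uniform inputs.

Together with Theorems 5.1 and 5.5, this proves Theorem 1.3.

*Proof of Corollary 1.4.* Only the upper bound for DP protocols remains. Read "test" throughout as an arbitrary bounded function. Efficiency of $\Psi$ is used only to keep the tests and the constructed protocol efficient. So a DP protocol above the threshold gives a WEC against unbounded tests. By Theorem 4.4 it gives statistically secure OT over a noiseless channel, which is well known to be impossible. ∎

*Proof of Corollary 1.5.* On some $2\times2$ subdomain, identified with $\{-1,1\}^2$, we have $g(x,y)=c\,xy+g_1(x)+g_2(y)$ with $c\ne0$. Say Bob obtains the estimate $z$. Apply Theorem 5.1, with error bound $\ell/|c|$, to
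$$z_A=-\tfrac1c\sum_i g_1(x_i),\qquad z_B=\tfrac1c\Big(z-\sum_i g_2(y_i)\Big).\qquad∎$$

## 6 WEC from an Oscillating Error (Proof of Lemma 5.4)

Assume (4), with $Q_0$ sufficiently large. Set
$$s=\frac{4\sqrt{\ln Q}}t,\quad L=\sqrt{R^2-s^2},\quad\rho=\frac L{\sqrt3},\quad\tau=\frac{tR^2}{L^2},$$
$$\lambda=\Big(1+\frac s{\sqrt n}\Big)^{-1/2},\quad p=\frac{1-\lambda}2,\quad\eta=Q^{-41}.$$
From (4) and $Q\le tR\le Q^4$ we get
$$\frac sR\le\frac{4\sqrt{\ln Q}}Q,\qquad s\ge\eta^{-2},\qquad s=\frac{4p(1-p)\sqrt n}{\lambda^2}=\Theta(p\sqrt n),\qquad pe^\varepsilon\le\eta^4.\tag{7}$$

**Protocol 6.1.**

1. The parties run $\Psi$ on uniform inputs $x,y$, and obtain $z_A,z_B$.
2. Alice samples $a\in\{0,1\}^n$ and Bob samples $b\in\{0,1\}^n$, with independent Bernoulli$(p)$ entries. They exchange the vectors $\hat x,\hat y$ given by $\hat x_i=x_i(1-2a_i)/\lambda$ and $\hat y_i=y_i(1-2b_i)/\lambda$.
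3. Alice sets $o_A=z_A+\langle\hat x-x,\hat y\rangle$. Bob sets $o_B=z_B-\langle\hat x,y\rangle$.
4. They exchange $o_A+G_A$ and $o_B+G_B$, where $G_A,G_B\sim\mathcal N(0,\rho^2)$ are private. Using public randomness, they *accept* with probability $w_\rho(o_A+G_A+o_B+G_B)$.
5. Let $\theta\in[0,2\pi)$ be public and uniform. Alice outputs a random sign $A$ with mean $\cos(\tau o_A+\theta)$. Bob outputs a random sign $B$ with mean $\cos(\tau o_B-\theta)$.

Let $\mathsf{acc}$ be the indicator of acceptance. Expanding the definitions gives $o_A+o_B=\Delta+N$, where
$$N=\langle\hat x-x,\hat y-y\rangle=\sum_ic_i(b_i-p),\qquad c_i=\frac4{\lambda^2}x_iy_i(a_i-p).$$
Given the execution of $\Psi$, the variable $N$ has mean $0$ and variance $s^2$.

Let $W$ consist of Bob's view of $\Psi$ together with $\hat x$. Then $(W,b)$ determines Bob's view through step 3, including $o_B$. We analyze Bob's view. The analysis of Alice's view is identical, because $N$ and steps 4–5 are symmetric in the parties, up to the sign of $\theta$.

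### 6.1 The Flips Cannot Be Located

Put $q=e^\varepsilon p/(1-p)\le2\eta^4$.

**Claim 6.2.** Let $T\subseteq[n]$ be a random set such that membership of each $i$ is decided by a test, with fresh coins, from $(W,x_1,\dots,x_{i-1})$. For every $h\ge1$,
$$\Pr\Big[\sum_{i\in T}a_i\ge2h+4q|T|\Big]=O\Big(\frac{2^{-h}+pn\delta}h\Big).$$

*Proof.* Since $x$ is uniform, $(y,\hat x)$ is independent of $a$. Fix $y$, $\hat x$ and all entries of $a$ except $a_i$. The two values of $a_i$ then correspond to inputs $x$ that differ only in entry $i$. By CDP, every $[0,1]$-valued test $\mathsf D$ of $(W,x_{<i})$ satisfies $\mathbb E[\mathsf D\mid a_i=1]\le e^\varepsilon\mathbb E[\mathsf D\mid a_i=0]+\delta$. Multiplying by $p$ and averaging,
$$\mathbb E[a_i\mathsf D]\le q\,\mathbb E[(1-a_i)\mathsf D]+p\delta.\tag{8}$$

Let
$$S_i=\sum_{j\in T,\ j\le i}(a_j-4q),\qquad\Phi(u)=\int_{-\infty}^u\min\{1,2^{v-h}\}\,dv.$$
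The derivative $\Phi'$ is nondecreasing, and changes by a factor of at most $2$ over a unit interval. The quantity $\mathsf D_i=1_{i\in T}\,\Phi'(S_{i-1})$ is a test of $(W,x_{<i})$, because $x_j$ and $\hat x_j$ determine $a_j$.

Since $4q\le1$, considering the two values of $a_i$ gives
$$\Phi(S_i)-\Phi(S_{i-1})\le2a_i\mathsf D_i-2q(1-a_i)\mathsf D_i.$$
By (8), $\mathbb E\,\Phi(S_n)\le\Phi(0)+2pn\delta=2^{-h}/\ln2+2pn\delta$. As $\Phi(2h)\ge h$, Markov's inequality proves the claim. ∎

### 6.2 The Cross Term Looks Gaussian

The next lemma holds relative to an arbitrary event $\mathcal E$. This is what allows us to condition on acceptance, which may be rare.

**Lemma 6.3.** Let $F(W,b)$ be the expected output of a test with values in the complex unit disc. Let $\nu\in\mathbb R$, and let $\mathcal E$ be an event determined by the execution of $\Psi$. Then
$$\mathbb E\Big[1_{\mathcal E}\,\Big|\mathbb E_b\big[F(W,b)\big(e^{\mathrm i\nu N}-e^{-\nu^2s^2/2}\big)\big]\Big|\Big]=O(1+|\nu s|^3)\cdot\Big(\eta\Pr[\mathcal E]+\frac\delta{\eta^2}\Big).$$

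*Proof.* We may assume $|\nu|\le1$, since otherwise $\eta|\nu s|^3\ge1$. Let $\chi=\mathbb E_b\,e^{\mathrm i\nu N}$. We first compare $\chi$ with $e^{-\nu^2s^2/2}$, and then $e^{\mathrm i\nu N}$ with $\chi$.

**The mean.** Fix the execution of $\Psi$, and let $v=p(1-p)\sum_ic_i^2$. A second-order Taylor expansion of each factor of $\chi$ gives
$$|\chi-e^{-\nu^2v/2}|=O\Big(|\nu|^3p\sum_i|c_i|^3\Big).$$
Over the choice of $a$, we have $\mathbb E\sum_i|c_i|^3=O(pn)$, $\mathbb Ev=s^2$ and $\mathrm{Var}(v)=O(p^3n)=O(s^2)$. Therefore
$$\mathbb E_a|\chi-e^{-\nu^2s^2/2}|=O(|\nu|^3s^2+\nu^2s)=O(1+|\nu s|^3)/s.\tag{9}$$
Since $1/s\le\eta$, this contributes $O(1+|\nu s|^3)\,\eta\Pr[\mathcal E]$.

**The fluctuation.** Let $N_{<i}=\sum_{j<i}c_j(b_j-p)$ and $\chi_i=\mathbb E_{b_i}e^{\mathrm i\nu c_i(b_i-p)}$. Telescoping gives
$$e^{\mathrm i\nu N}-\chi=\sum_ie^{\mathrm i\nu N_{<i}}\big(e^{\mathrm i\nu c_i(b_i-p)}-\chi_i\big)\prod_{j>i}\chi_j.$$
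The term in parentheses equals $(b_i-p)\big(e^{\mathrm i\nu c_i(1-p)}-e^{-\mathrm i\nu c_ip}\big)$, whose second factor has modulus at most $|\nu c_i|$. Also $|c_i|\le7(a_i+p)$. Hence
$$\big|\mathbb E_b[F\cdot(e^{\mathrm i\nu N}-\chi)]\big|\le7|\nu|\sum_i(a_i+p)|g_i|,\tag{10}$$
where $g_i=\mathbb E_b\big[F(W,b)(b_i-p)e^{\mathrm i\nu N_{<i}}\big]$.

The functions $(b_i-p)e^{\mathrm i\nu N_{<i}}$ of $b$ are martingale differences. So they are orthogonal, and each has squared norm at most $p$. Bessel's inequality gives
$$\sum_i|g_i|^2\le p.\tag{11}$$

The number $g_i$ depends only on $(W,x_{<i})$. From that data, a test can estimate it by sampling $b$ and the coins of the test defining $F$. With $\mathrm{poly}(n)$ samples, all $n$ estimates are accurate to $\eta/\sqrt n$, except with probability $1/n\le\delta$.

Let $T$ be the set of indices whose estimate has modulus at least $2\eta/\sqrt n$. When the estimates are accurate, $|g_i|\le3\eta/\sqrt n$ outside $T$, and (11) gives $|T|\le pn/\eta^2$.

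Apply Claim 6.2 with $h=\eta^2pn$. By (7), $h=\Omega(\sqrt n)$, so $2^{-h}=O(1/n)=O(\delta)$. Thus, except with probability $O(\delta/\eta^2)$, the estimates are accurate and
$$\sum_{i\in T}a_i\le2h+4q|T|\le10\eta^2pn.$$
In that case, write $|a|=\sum_ia_i$. By (11) and Cauchy–Schwarz,
$$\sum_i(a_i+p)|g_i|\le\frac{3\eta|a|}{\sqrt n}+\sqrt{10\eta^2pn}\,\sqrt p+p\sqrt{np}=O\Big(\frac{\eta|a|}{\sqrt n}+\eta s\Big).$$

Now $|a|$ is independent of $\mathcal E$ and has mean $pn$, and the left side of (10) never exceeds $2$. So the expectation of $1_{\mathcal E}$ times that left side is $O(|\nu s|\,\eta\Pr[\mathcal E]+\delta/\eta^2)$. Together with (9), this proves the lemma. ∎

Define the *ideal experiment* for Bob by changing one line of Protocol 6.1: set $o_A=\Delta+N^*-o_B$, for an independent $N^*\sim\mathcal N(0,s^2)$. This experiment is used only in the analysis.

**Lemma 6.4.** For every $[-1,1]$-valued test $\mathsf D$ of Bob's view and $A$, the values of $\mathbb E[\mathsf{acc}\cdot\mathsf D]$ in the real and ideal experiments differ by $O(Q^{-20}M)$.

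*Proof.* Let $\mathcal E=\{|\Delta|\le Q^{20}R\}$.

**Outside $\mathcal E$.** Fix the execution of $\Psi$. In both experiments, the argument of $w_\rho$ in step 4 has mean $\Delta$ and variance $s^2+2\rho^2\le R^2$. By Chebyshev's inequality, the acceptance probability is at most
$$4R^2/\Delta^2+w_\rho(\Delta/2)=O(R^2/\Delta^2).$$
By (3), the complement of $\mathcal E$ contributes $O(Q^{-20}M)$ to either expectation.

**Inside $\mathcal E$.** Let $f(W,b,u)$ be the expectation of $\mathsf{acc}\cdot\mathsf D$ when steps 4–5 are run with $o_A=u-o_B$. The real experiment has $u=\Delta+N$, and the ideal one has $u=\Delta+N^*$.

The variable $u'=u+G_A$ has density $w_\rho(u'-u)/(\sqrt{2\pi}\rho)$, and acceptance has probability $w_\rho(u'+G_B)$. We exchange the roles of these two factors:

- sample $u'\sim\mathcal N(-G_B,\rho^2)$, and give Bob the message $u'-o_B$;
- complete his view conditioned on acceptance;
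- let $A$ be a uniform sign.

This sampling does not involve $u$. Since $w_\rho(u-u')=\mathbb E\,e^{\mathrm i\nu_0(u-u')}$ for an independent $\nu_0\sim\mathcal N(0,\rho^{-2})$, we obtain
$$f(W,b,u)=\mathbb E\Big[\mathsf D\cdot e^{\mathrm i\nu_0(u-u')}\big(1+A\cos(\tau(u-o_B)+\theta)\big)\Big].$$
Expanding the cosine,
$$f(W,b,u)=\sum_{d\in\{-1,0,1\}}\mathbb E_{\nu_0}\big[F_{d,\nu_0}(W,b)\,e^{\mathrm i(\nu_0+d\tau)u}\big],$$
where each $F_{d,\nu_0}$ is the expected output of a test with values in the unit disc.

Apply Lemma 6.3 to each frequency $\nu=\nu_0+d\tau$. The factor $e^{\mathrm i\nu\Delta}$ has modulus one and does not depend on $b$, so no test needs to know $\Delta$. We have $\mathbb E(1+|\nu s|^3)=O(\ln^{3/2}Q)=O(Q)$, and $\Pr[\mathcal E]\le Q^{20}M$ by (1). By (4), the contributions of $\mathcal E$ differ by at most
$$O(Q)\cdot(Q^{-41}Q^{20}M+Q^{82}\delta)=O(Q^{-20}M).\qquad∎$$

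### 6.3 Agreement and Leakage

Call $AB$ the *sign* of an execution.

**Lemma 6.5.** Protocol 6.1 accepts with probability $\Omega(M/Q^5)\ge1/\mathrm{poly}(n)$. Conditioned on acceptance:

1. $\alpha=\mathbb E[AB]$ satisfies $\Omega(Q^{-13})\le\alpha\le O(Q^{-8})$;
2. each party's view given sign $1$ is $(O(Q^{-8}),O(Q^{-15}))$-close to its view given sign $-1$.

*Proof.* We compute in the ideal experiment and transfer the results by Lemma 6.4.

**Agreement.** Given $u=o_A+o_B$, the acceptance probability is $w_L(u)/\sqrt3$. Independently of acceptance, the mean of $AB$ is $\frac12\cos(\tau u)$. Completing the square, with $L^2+s^2=R^2$, gives for every real $\omega$
$$\mathbb E_{N^*}\big[w_L(\Delta+N^*)e^{\mathrm i\omega(\Delta+N^*)}\big]=\frac LR\,w_R(\Delta)\,e^{\mathrm i\omega\Delta L^2/R^2}\,e^{-\omega^2s^2L^2/(2R^2)}.$$
Taking $\omega=0$ and $\omega=\tau$, the ideal experiment has
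$$\mathbb E[\mathsf{acc}]=\frac\rho R\,\mathbb E\,w_R(\Delta),\qquad \mathbb E[\mathsf{acc}\cdot AB]=\frac\rho{2R}\,e^{-\tau^2s^2L^2/(2R^2)}\,\mathbb E[w_R(\Delta)\cos(t\Delta)].$$
By (7), $\rho=\Theta(R)$ and $\tau^2s^2L^2/(2R^2)=8\ln Q+O(1)$. So by (2), (3) and Lemma 6.4, the real protocol satisfies
$$\Omega(M/Q^5)\le\mathbb E[\mathsf{acc}]\le O(M),\qquad\mathbb E[\mathsf{acc}\cdot AB]=\Omega(Q^{-13}M).$$
This gives the acceptance probability and the lower bound on $\alpha$.

**Leakage.** In the ideal experiment, fix all randomness except $N^*$, $G_A$ and the coin that Alice uses to draw $A$. Bob's view, which determines $\mathsf{acc}$ and $B$, then depends only on $N^*+G_A$. Given this sum, $N^*$ is Gaussian with variance $s^2\rho^2/(s^2+\rho^2)$. So the conditional mean of $A$ has modulus at most
$$\exp\Big(-\frac{\tau^2s^2\rho^2}{2(s^2+\rho^2)}\Big)=O(Q^{-8}),$$
again by (7).

Let $\mathsf D$ be a $[0,1]$-valued test of Bob's view. We have shown that in the ideal experiment,
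$$|\mathbb E[\mathsf{acc}\cdot AB\,\mathsf D]|\le O(Q^{-8})\,\mathbb E[\mathsf{acc}\cdot\mathsf D].$$
Apply Lemma 6.4 to both sides and divide by the real acceptance probability. In the real protocol, conditioned on acceptance,
$$\big|\mathbb E[\mathsf D1_{AB=1}]-\mathbb E[\mathsf D1_{AB=-1}]\big|\le O(Q^{-8})\,\mathbb E[\mathsf D]+O(Q^{-15}).$$
Taking $\mathsf D=1$ shows that $\alpha=O(Q^{-8})$, so each sign has probability $\frac12\pm O(Q^{-8})$. Rearranging the inequality and dividing by these probabilities gives item 2 for Bob. The proof for Alice is symmetric. ∎

### 6.4 Amplification

*Proof of Lemma 5.4.* By simulation, Alice estimates $\alpha$ to within $10\%$, except with probability $10^{-4}$. She announces a power of two $k$ with $2\le k\alpha\le7$. Thus $k=O(Q^{13})$.

**Distillation.** A level-$0$ sample is obtained by repeating Protocol 6.1 until it accepts. To obtain a level-$(d+1)$ sample, the parties take two level-$d$ samples $(A_1,B_1),(A_2,B_2)$ and announce $A_1A_2$ and $B_1B_2$. If these agree, they output $(A_1,B_1)$. Otherwise they try again.

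A trial succeeds exactly when the two signs are equal, which has probability at least $1/2$. So a sample of level $\log_2k$, which we call *distilled*, uses at most $k^2$ level-$0$ samples in expectation.

By induction on the level, the $k$ surviving executions in a distilled sample are distributed as independent accepted executions, conditioned on all having the same sign. The discarded executions are independent of them, and can be hardwired into a test. The announcements about surviving executions are determined by either party's own bits.

By Lemmas 4.2 and 6.5, each party's view of a distilled sample given sign $1$ is therefore $(0,\beta)$-close to its view given sign $-1$, where
$$\beta=O(Q^{-8}\sqrt k+Q^{-15}k)=O(Q^{-3/2}).$$
The odds of sign $-1$ against sign $1$ are $\big(\frac{1-\alpha}{1+\alpha}\big)^k\in[e^{-21},e^{-4}]$.

**Erasures.** The parties take four distilled samples, with signs $\sigma_1,\dots,\sigma_4$. Alice announces $A_1A_2$ and $A_3A_4$, so Bob learns $\sigma_1\sigma_2$ and $\sigma_3\sigma_4$. He announces only whether exactly one of these two products is $-1$. This has constant probability, and the parties repeat until it happens.

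A public fair coin then selects one of the two pairs, say $(1,2)$. Alice outputs $A_1$. Bob outputs $\bot$ if $\sigma_1\sigma_2=-1$, and $B_1$ otherwise. We check Definition 4.3.

- The public coin makes the erasure probability exactly $1/2$.
- Without an erasure, the outputs differ only if $\sigma_1=\sigma_2=-1$. This has conditional probability at most $e^{-8}<0.001$.
- By a hybrid argument, Alice's views under any two admissible sign patterns are $(0,4\beta)$-close. So she detects an erasure with advantage at most $4\beta$.
- Given an erasure, $(\sigma_1,\sigma_2)$ is uniform on $\{(1,-1),(-1,1)\}$, and Bob's views in these two cases are $(0,2\beta)$-close. So he predicts $A_1=\sigma_1B_1$ with probability at most $(1+2\beta)/2$.

For large $Q_0$, this is a $0.001$-WEC whose expected running time is bounded by a fixed polynomial.

Finally, we stop the protocol, before the last public coin, if it exceeds $10^4$ times that bound. In that case Alice outputs $1$, and Bob privately chooses between $1$ and $\bot$ with a fair coin. The erasure probability stays $1/2$ for all parameters. The truncation and the estimation of $\alpha$ change the distribution by at most $2\cdot10^{-4}$, so we obtain a $0.002$-WEC. ∎

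## Appendix A: Finding an Oscillation (Proof of Lemma 5.3)

Let $K'=2K+3$, and let $Q_1\ge Q_0$ be a sufficiently large constant depending on $K$. Put
$$C_0=40\,Q_1^{2K'},\qquad \ell'=Q_1^{K'}(\ell+1).$$
Let $\hat\Delta$ follow the empirical distribution of $O(C_0^2/\gamma^2)$ samples of $\Delta$. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $10^{-5}$, the two distribution functions differ everywhere by at most $\gamma/C_0$. Assume that this holds.

**Choosing the scale.** Let
$$\mu=\max_{r\ge\ell'}\frac{\Pr[|\hat\Delta|\le r]}r,$$
attained at $r_0$. Then $\mu\ge\gamma/(2\ell')$ and $\gamma/2\le\mu r_0\le1$. Summing over dyadic ranges gives
$$\mathbb E\,w_r(\hat\Delta)=O(\mu r)\qquad\text{for all }r\ge\ell'.\tag{12}$$

Put $r_j=2^jr_0$ and $d_j=\mathbb E\,w_{r_j}(\hat\Delta)/r_j$. Let $J$ be the least index with $\mu r_J\ge10$, so that $\mu r_J<20$. Then $d_0\ge e^{-1/2}\mu$ and $d_J\le\mu/10$. Hence $d_0-d_J\ge\mu/2$.

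Define $Q^{(j)}=Q_1\cdot2^{\min\{j,J-j\}/K'}$. For large $Q_1$ we have $\sum_{j<J}1/Q^{(j)}<1/2$. So some $j<J$ satisfies $d_j-d_{j+1}\ge\mu/Q^{(j)}$. Fix such a $j$, and set
$$Q=Q^{(j)},\qquad r=r_j,\qquad R=Q^3r,\qquad M=2\mu R.$$
Both $2^j$ and $2^{J-j}$ are at least $(Q/Q_1)^{K'}$. Therefore
$$R\ge2^j\ell'\ge Q^K,\qquad M\ge2^j\gamma\ge Q^K\gamma/C_0,\qquad M\le40\,Q^32^{j-J}\le40\,Q_1^{K'}Q^{-2K}.$$
Since $R\le M\ell'/\gamma$, the last bound gives $\max\{R,R/\sqrt M\}\le C_0Q^{-K}(\ell+1)/\gamma$.

**Choosing the frequency.** Let $\psi(u)=w_r(u)/r-w_{2r}(u)/(2r)$, so that $\mathbb E\,\psi(\hat\Delta)\ge\mu/Q$. We have
$$|\psi(u)|\,(1-w_R(u))\le\frac{w_{2r}(u)}r\cdot\frac{u^2}{2R^2}=O(Q^{-6})\,\frac{w_{4r}(u)}r.$$
By (12), it follows that $\mathbb E[\psi(\hat\Delta)w_R(\hat\Delta)]\ge\mu/Q-O(\mu/Q^6)$.

Fourier inversion gives
$$\psi(u)=\int_0^\infty k(t)\cos(tu)\,dt,\qquad k(t)=\sqrt{2/\pi}\,\big(e^{-t^2r^2/2}-e^{-2t^2r^2}\big).$$
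Here $0\le k(t)\le\min\{2t^2r^2,\,e^{-t^2r^2/2}\}$ and $\int_0^\infty k=\psi(0)=1/(2r)$. Write $\Lambda(t)=\mathbb E[w_R(\hat\Delta)\cos(t\hat\Delta)]$. Then
$$\int_0^\infty k(t)\Lambda(t)\,dt\ge\mu/Q-O(\mu/Q^6).$$

By (12), $|\Lambda(t)|=O(\mu R)$. So the range $t<Q/R$ contributes $O((Q/R)^3r^2\cdot\mu R)=O(\mu/Q^3)$. The range $t>Q^4/R=Q/r$ contributes $O(\mu Q^3e^{-Q^2/2})$.

The remaining range therefore contributes at least $\mu/(2Q)$. Hence some $t\in[Q/R,Q^4/R]$ has $\Lambda(t)\ge\mu r/Q=M/(2Q^4)$. Since $\Lambda$ is $R$-Lipschitz, a grid of $O(Q^8/M)=O(C_0/\gamma)$ points in this interval contains a $t$ with $\Lambda(t)\ge M/(4Q^4)$. We output such a $t$.

**Returning to $\Delta$.** The distribution functions differ by at most $\gamma/C_0\le M/Q^{10}$. So for $u\ge1$,
$$\Pr[|\Delta|\le uR]\le uM/2+2M/Q^{10}\le uM,$$
which is (1). The function $w_R(u)\cos(tu)$ has total variation $O(Q^4)$. Integration by parts then gives
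$$\mathbb E[w_R(\Delta)\cos(t\Delta)]\ge M/(4Q^4)-O(M/Q^6)\ge M/Q^5,$$
which is (2). ∎

## Appendix B: Missing Proofs

### B.1 Proving Lemma 4.2

For $\theta\in[0,1]$, let $P_\theta=(1-\theta)P_0+\theta P_1$, and write $\mathbb E_\theta$ for expectation under $P_\theta$. For a $[0,1]$-valued test $f$, closeness gives
$$|\mathbb E_1f-\mathbb E_0f|\le(e^\varepsilon-1)\min\{\mathbb E_0f,\mathbb E_1f\}+\delta\le2\varepsilon\,\mathbb E_\theta f+\delta.$$
Splitting into positive and negative parts, every $[-1,1]$-valued test satisfies
$$|\mathbb E_1f-\mathbb E_0f|\le2\varepsilon\,\mathbb E_\theta|f|+2\delta.$$

Let $\mathsf D$ be a $[0,1]$-valued test on $k$ samples. Fix $\theta$, and define $f_j(v)=\mathbb E[\mathsf D\mid v_j=v]-\mathbb E[\mathsf D]$, with expectations under $P_\theta^k$. By sampling, a test can estimate $f_j(v)$ with mean absolute error at most $\delta$. Hence
$$|\mathbb E_1f_j-\mathbb E_0f_j|\le2\varepsilon\sqrt{\mathbb E_\theta f_j^2}+O(\delta).$$
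The functions $f_j(v_j)$ are projections of $\mathsf D$ onto mutually orthogonal subspaces, so $\sum_j\mathbb E_\theta f_j^2\le1$. By the product rule and Cauchy–Schwarz,
$$\Big|\frac d{d\theta}\mathbb E_{P_\theta^k}\mathsf D\Big|=\Big|\sum_j(\mathbb E_1f_j-\mathbb E_0f_j)\Big|\le2\varepsilon\sqrt k+O(k\delta).$$
Integrating over $\theta$ proves the lemma. ∎

### B.2 Proving Proposition 5.6

The protocols below are standard. It suffices to match each summand of the threshold separately, capped at $1$. For the summand $\delta$, Alice sends her whole input with probability $\delta$.

Suppose that Bob has an estimate with mean squared error at most $\sigma^2$, where $\sigma\ge1$. After rounding, it is within $3\sigma$ of $\langle x,y\rangle$ with probability at least $3/4$. He adds a uniform integer of absolute value at most $\lceil3\sigma\rceil+\lfloor\ell\rfloor$. This gives confidence $\Omega(\min\{1,(\ell+1)/\sigma\})$. It remains to exhibit suitable estimates.

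- The estimate $0$ has $\sigma\le n$ on every input, and $\sigma=\sqrt n$ on uniform inputs.
- Alice can reveal each entry independently with probability $\delta$. This is $(0,\delta)$-DP, and rescaling gives $\sigma\le\sqrt{n/\delta}$.
- For $\varepsilon\le2$, randomized response on Alice's input gives $\sigma=O(\sqrt n/(e^\varepsilon-1))$.
- For $\varepsilon>2$, the parties exchange $\hat x,\hat y$ as in Protocol 6.1, with $p=1/(1+e^{\varepsilon-1})$ and $\lambda=1-2p$. Alice also sends $\langle\hat x-x,\hat y\rangle$ plus Laplace noise of scale $2/\lambda$, for a total privacy loss of $\varepsilon$. Bob subtracts this message from $\langle\hat x,y\rangle$. Up to the Laplace noise he obtains $\langle x,y\rangle-\langle\hat x-x,\hat y-y\rangle$, so $\sigma=O(e^{-\varepsilon}\sqrt n+1)$.

These cover all summands of $\gamma^*$. Writing $e^\varepsilon=(e^\varepsilon-1)+1$, they also cover those of $\gamma^*_{\rm unif}$. Rounding the probabilities and discretizing the noise makes the protocols efficient at the cost of a constant factor. ∎
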